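# Forward-DP Without Set-Sufficiency: Sharp Thresholds for Order-Sensitive Slate Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Slate off-policy evaluation needs the probability that an autoregressive policy produces a given unordered set of $K$ items. Forward-DP computes it with $2^K$ policy queries when the policy ignores the order of its earlier picks. Otherwise the probability is a sum of $K!$ terms. We ask how much order sensitivity can be tolerated before the cost rises above $2^K$. Suppose that reordering a prefix changes each next-item probability by a factor of at most $\Lambda$. For arbitrary slates, we determine the randomized query complexity of approximating the propensity up to a polynomial factor, for every $\Lambda$. For fixed $\Lambda$ it is $\max\{2,\Lambda\}^{K+o(K)}$, and the algorithm gives exactly unbiased importance weights. For slates logged by the policy itself, the threshold moves from $2$ to $\Lambda^*\approx5.73$. Below $\Lambda^*$, $(1+o(1))2^K$ queries suffice. Above it, every algorithm needs exponentially more.

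## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy $\pi$ from data logged by a behavior policy $\beta$. When the action is a slate $S$ and the reward ignores generation order, the natural importance weight is $\pi(S)/\beta(S)$. Xie et al. (2026) compute this weight with Forward-DP, a dynamic program over the subsets of $S$. Their method requires *set-sufficiency*: the next-item distribution may depend on which items were picked, but not on their order.

Their measurements show that two transformer recommenders violate this assumption. They restore it by sorting each prefix into a canonical order, which changes the policy. For the unchanged policy they bound the propensity error by $O(K!\,\varepsilon)$, where $\varepsilon$ is the per-step violation, and observe that the bound is vacuous. This raises a computational question. If a policy is only approximately set-sufficient, does its true propensity cost about $2^K$ queries, about $K!$, or something in between?

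A constant per-step discrepancy compounds exponentially, so one might expect any fixed amount of order sensitivity to raise the base above $2$. We show that the base stays at $2$ up to a threshold. For arbitrary slates the threshold is a factor of $2$, and we obtain the whole interpolation from $2^K$ to $K!$ (Theorem 4). For logged slates, which are the ones an OPE estimator sees, the threshold is $\Lambda^*\approx5.73$ (Theorem 7). We also give a closed-form upper bound on the base beyond $\Lambda^*$. We prove it optimal except on a bounded range of $\Lambda$ that does not contain the threshold.

## 2 Problem setup

**Slate policies.** We fix the context and omit it from the notation. For each ordered prefix $h$ of fewer than $K$ distinct items of $[M]$, a policy $\mu$ specifies a distribution $\mu(\cdot\mid h)$ on the unpicked items. An ordering $\sigma$ and an unordered slate $S$ have probabilities
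$$
\mu(\sigma)=\prod_{t=1}^K\mu(\sigma_t\mid\sigma_{<t}),\qquad \mu(S)=\sum_{\sigma\in\mathrm{perm}(S)}\mu(\sigma).
$$
We write $\mu(y\mid h)$ for the probability of an ordered continuation $y$. The *canonical policy* $\mu_{\rm can}(\cdot\mid U)$ applies $\mu$ to the set $U$ listed in increasing order.

**Definition 1 ($\Lambda$-sufficient policy).** For $\Lambda\ge1$, a policy is $\Lambda$-sufficient if $\mu(a\mid h)\le\Lambda\,\mu(a\mid h')$ for every item $a$ and all orderings $h,h'$ of the same set.

Set-sufficiency is the case $\Lambda=1$. If reordering moves each temperature-scaled logit of a softmax policy by at most $\delta$, the policy is $e^{2\delta}$-sufficient.

**Query complexity.** A query at $h$ returns the vector $\mu(\cdot\mid h)$. An output is *accurate* if it lies in $[0.9\mu(S),1.1\mu(S)]$. We consider randomized algorithms that know $\Lambda$ and are accurate with probability at least $2/3$ for every $M$ and every $\Lambda$-sufficient policy.

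- $Q_{\rm all}(K,\Lambda)$ is the least worst-case number of queries when this must hold for every input slate $S$.
- $Q_{\rm log}(K,\Lambda)$ is the least worst-case number when the input is a logged ordering $\sigma\sim\mu$ with item set $S$. Here the probability includes the draw of $\sigma$.

Both quantities are nondecreasing in $\Lambda$.

## 3 Method

### 3.1 Arbitrary slates: a self-correcting Forward-DP

Let $(K)_t=K!/(K-t)!$ and
$$
\Psi(K,\Lambda)=2^K+\max_{0\le t\le K}\min\{(K)_t,\Lambda^{K-t}\}.
$$
Fix the least $t$ with $(K)_t\ge\Lambda^{K-t}$. We enumerate the first $t$ steps. For the remaining steps we store one observed probability $\ell(U,a)$ on each edge of the subset DAG of $S$. This defines the surrogate weight
$$
w(\sigma)=\mu(\sigma_{\le t})\prod_{s=t+1}^{K}\ell(\{\sigma_1,\dots,\sigma_{s-1}\},\sigma_s).
$$
Forward-DP computes $\sum_\sigma w(\sigma)$ and samples proportionally to $w$ without further queries.

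**Algorithm 1** (input: $S$ and an integer $k\ge3$).

1. Query all ordered prefixes in $S$ of length less than $t$. Set $\ell(U,a)=\mu_{\rm can}(a\mid U)$ and $\Gamma=0$. If $w\equiv0$, report $\mu(S)=0$.
2. Repeat until $k$ trials have been accepted:
   - Set $A=\Lambda^{K-t}\sum_\sigma w(\sigma)$, and add an independent exponential variable of rate $A$ to $\Gamma$.
   - Draw $\sigma\propto w$ and query its prefixes. Accept with probability $\mu(\sigma)/(\Lambda^{K-t}w(\sigma))$.
   - On each edge of $\sigma$, replace $\ell$ by the minimum of its current and newly observed values.
3. Return $(k-1)/\Gamma$.

**Proposition 2 (Exact error law).** If $\mu(S)>0$, then $\mu(S)\Gamma$ has the $\mathrm{Gamma}(k,1)$ distribution. The expected number of queries is $O(K^22^K\log\Lambda+kK\Psi)$.

The proof is in Appendix A.1. Each trial that is much lighter than predicted corrects the table, and the table admits few corrections. The cost of the subset DAG is therefore added to the cost of order sensitivity, instead of multiplying it.

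**Proposition 3 (Lower bound for arbitrary slates).** $Q_{\rm all}(K,\Lambda)=\Omega(\Psi/\sqrt K)$, uniformly in $\Lambda$.

**Theorem 4 (From $2^K$ to $K!$).** Uniformly in $\Lambda\ge1$,
$$
\Omega(\Psi/\sqrt K)\le Q_{\rm all}(K,\Lambda)\le O(\Psi K^3\log K).
$$
For fixed $\Lambda$, this gives $Q_{\rm all}=\max\{2,\Lambda\}^{K+o(K)}$. For $\Lambda=K^a$ with fixed $a>0$, it gives $Q_{\rm all}=(K!)^{a/(1+a)+o(1)}$.

Both statements are proved in Appendix A.2.

**Unbiased slate weights.** Let $\beta$ and $\pi$ be $\Lambda$-sufficient, and let $W=\pi(S)/\beta(S)$. Run Algorithm 1 independently for the two policies and set
$$
\widehat W=\frac{k-1}{k}\,\frac{\Gamma_\beta}{\Gamma_\pi},
$$
or $\widehat W=0$ if $\pi(S)=0$. By Proposition 2, $\widehat W=W\xi$, where $\xi$ is independent of the data. The gamma moments give $\mathbb E\xi=1$ and $\mathbb E\xi^2=(k^2-1)/(k(k-2))$. For a reward $R$, the estimator $\widehat WR$ therefore has the same mean as $WR$, and
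$$
\mathrm{Var}(\widehat WR)=\mathrm{Var}(WR)+\frac{2k-1}{k(k-2)}\,\mathbb E[W^2R^2].
$$
The ordering-nuisance variance of Xie et al. is thus replaced by an explicit $O(1/k)$ term, and neither policy is changed.

### 3.2 Logged slates: a growing window

The slates that make Proposition 3 hard are rarely logged. For typical slates, the cost is governed by per-step relative entropies. For fixed $\Lambda>1$, put $z=\Lambda\ln\Lambda/(\Lambda-1)$ and
$$
c=z-1-\ln z,\qquad d=\frac{\Lambda-1}{\Lambda+1}\ln\Lambda,\qquad \theta=1-\frac cd .
$$
Lemma 8 shows that $0<c<d$. The constant $d$ bounds the per-step divergence from the canonical policy. The constant $c$ bounds the divergence from a better set-sufficient policy, which the algorithm does not know. With $H$ the binary entropy in nats, define
$$
b=\max_{0\le u\le1}\{\theta H(u)+c(1-u)\}=\theta\ln\!\big(1+e^{c/\theta}\big). \tag{1}
$$
The maximum is attained at $u^*=1/(1+e^{c/\theta})<1/2$. Throughout, $\Delta=K^{2/3}$, and constants may depend on $\Lambda$.

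**Thinning.** Let $B$ be a finite measure and $\varphi\ge0$ a function, and write $B(\varphi)=\sum_xB(x)\varphi(x)$. The operation $\mathrm{Thin}(B,\varphi,n)$ draws $n$ independent points proportionally to $B\varphi$ and gives each draw $x$ mass $B(\varphi)/(n\varphi(x))$. It returns the zero measure if $B(\varphi)=0$.

**Pools.** A pool replaces the scalar flow at a subset by a weighted sample of its orderings. For a horizon $t$, let $P_\emptyset$ be the unit mass on the empty prefix. For $|U|=s\ge1$, let
$$
P_U^-(ha)=P_{U\setminus\{a\}}(h)\,\mu(a\mid h),\qquad P_U=\mathrm{Thin}\big(P_U^-,1,\lceil e^{c(t-s)+2\Delta}\rceil\big). \tag{2}
$$
Each horizon has its own pools. Over all $U\subseteq[M]$ of a given size, the pools have total mass one. The pool at $U$ depends only on pools at subsets of $U$, so the algorithm builds only those inside $S$.

**Windows.** Let $t_0$ be the least integer $t\ge0$ with $d(K-t)\le bK$. Put $s_{t_0}=t_0$. For $t_0<t\le K$, let $s_t$ be the least integer $s\ge0$ with
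$$
c(t-s)+d(K-t)\le bK. \tag{3}
$$
Since $c<d$, the sequence $s_t$ is nonincreasing. The *window* $X_t$ of a trajectory consists of the set of its first $s_t$ picks and the ordered list of picks $s_t+1,\dots,t$. The ordered part grows in both directions, and $X_{t+1}$ determines $X_t$.

Let $\widehat\rho_t$ be the law of $X_t$ when the first $s_t$ picks are drawn from the horizon-$t$ pools and the later picks from $\mu$. Define a Markov chain $\nu$ that starts from $\widehat\rho_{t_0}$ and has transitions $\widehat\rho_{t+1}(X_{t+1}\mid X_t)$. If the conditioning event has probability zero, the chain lists the unordered part in increasing order and draws the next item from $\mu$.

**Algorithm 2** (input: $S$).

1. Query $\mu_{\rm can}$ on the proper subsets of $S$. By a backward sweep, compute the probability $\varphi_S(x)$ that $\mu_{\rm can}$ completes the item set of a window $x$ to $S$.
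2. For each horizon $t_0\le t\le K$, build the pools inside $S$ up to size $s_t$. Let $B_{t_0}$ be $\widehat\rho_{t_0}$ restricted to windows inside $S$.
3. For $t=t_0,\dots,K-1$, set $B_t'=\mathrm{Thin}(B_t,\varphi_S,\lceil e^{d(K-t)+2\Delta}\rceil)$. Obtain $B_{t+1}$ by applying the transition of $\nu$ to the measure $B_t'$ and keeping the windows inside $S$.
4. Return the total mass $\widehat F(S)$ of $B_K$.

**Proposition 5 (Upper bound for logged slates).** Algorithm 2 makes at most $2^K+e^{bK+O(K^{2/3})}$ queries, and
$$
\sum_{S}\mathbb E\big|\widehat F(S)-\mu(S)\big|\le e^{-\Omega(K^{1/3})}.
$$

The proof is in Appendix A.3. The guarantee also covers a target policy evaluated on another policy's logs. If the sum is at most $\delta^2$ for both $\beta$ and $\pi$, Markov's inequality gives
$$
\big|\widehat F_\pi(S)/\widehat F_\beta(S)-W\big|\le\frac{\delta}{1-\delta}(1+W)
$$
with probability at least $1-2\delta$ for $S\sim\beta$.

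**Proposition 6 (Lower bound for logged slates).** We have $Q_{\rm log}(K,1)=\Omega(2^K/\sqrt K)$. For $\Lambda>1$ and $0<u<v<1$,
$$
\liminf_{K\to\infty}\frac1K\ln Q_{\rm log}(K,\Lambda)\ge c(v-u)+\min\{H(u),H(v),d(1-v)\}.
$$

The proof is in Appendix A.4. The hard policy first conceals, at rate $c$, which orderings of each set matter. It then conceals, at rate $d$, which sets matter, and reveals this only to the concealed orderings.

**Theorem 7 (Sharp threshold for logged slates).** The equation $b=\ln2$ has a unique solution $\Lambda^*$, and $5.7<\Lambda^*<5.8$.

1. If $\Lambda<\Lambda^*$, then $\Omega(2^K/\sqrt K)\le Q_{\rm log}\le(1+o(1))2^K$.
2. If $\Lambda>\Lambda^*$, then $Q_{\rm log}\ge(2+\delta)^K$ for some $\delta>0$ and all large $K$.
3. If $H(u^*)\ge du^*$, then
$$
Q_{\rm log}=\max\big\{2,(1+e^{c/\theta})^\theta\big\}^{K+o(K)}.
$$
This condition holds for $1<\Lambda\le6.5$ and for all sufficiently large $\Lambda$.

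The proof is in Appendix A.5.

## 4 Numerical values

The table evaluates the optimal bases from Theorems 4 and 7. We ran no experiments.

| $\Lambda$ | 2 | 4 | 6 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Arbitrary slates | 2 | 4 | 6 | 10 | 100 | $\Lambda$ |
| Logged slates | 2 | 2 | 2.02 | 2.33 | 8.37 | $\sim\Lambda/(e\ln\Lambda)$ |

Our analysis needs both parts of Algorithm 2. Pools alone give the base $1+e^c$, which always exceeds $2$. Thinning fully ordered prefixes gives $\max\{2,e^d\}$. At $\Lambda=10$ these bases are $2.86$ and $6.58$.

Numerically, the condition in Theorem 7(3) fails only for $\Lambda$ between about 18 and 38. There we do not determine the exact base, although the bases in Propositions 5 and 6 differ by less than $0.1\%$. No proof relies on this observation.

## 5 Related work

**Slate propensities and order marginalization.** The closest work is Xie et al. (2026). Their subset-query lower bound concerns deterministic exact computation for set-sufficient policies, and the $2^K$ part of Proposition 3 adapts it to randomized approximation. Lin et al. (2026) certify a most probable set by expanding ordered prefixes. Deng and Thrun (2026) estimate the log-probability averaged over decoding orders, which is a different quantity from the propensity. We know of no earlier query bounds for propensities in terms of order sensitivity.

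**Rejection sampling and sequential Monte Carlo.** Algorithm 1 combines Huber's gamma estimator with adaptive rejection sampling (Gilks and Wild, 1992). Maddison (2016) develops the Poisson-process view of such samplers, and Kuck et al. (2019) estimate permanents with improving envelopes. Sampling a tree within strata goes back to Chen (1992), and guiding particles by an approximate completion probability is twisted sequential Monte Carlo (see Zhao et al., 2024). For sampling with an approximate value function of Bellman error $\varepsilon$ over horizon $T$, Zhu and Lu (2026) prove bounds of $\Omega((1+\varepsilon)^{2T/3})$ and $(1+\varepsilon)^{O(T)}$. Their lower bound uses a hidden prefix, as does Proposition 3. The new elements here are the correction count on the subset DAG, the window schedule, and the matching construction for logged slates.

**Information bounds.** Lemma 9 is the truncation argument used in soft covering (Han and Verdú, 1993) and importance sampling (Chatterjee and Diaconis, 2018). The constants $c$ and $d$ are known in differential privacy: $c$ is the largest relative entropy of a bounded-range mechanism (Dong, Durfee and Rogers, 2020), and $d$ is that of randomized response.

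## 6 Conclusion

The $2^K$ cost of Forward-DP survives a constant amount of order sensitivity once exact computation is replaced by randomized estimation. The tolerable factor is $2$ for arbitrary slates and about $5.73$ for logged slates, and neither threshold can be raised. Open questions include the exact logged-slate base in the remaining range of $\Lambda$ and the complexity for small catalogs.

## Appendix A: Proofs for Section 3

### A.1 Proof of Proposition 2

Each $\ell(U,a)$ always equals $\mu(a\mid h)$ for some ordering $h$ of $U$. Hence $w(\sigma)>0$ exactly when $\mu(\sigma)>0$, and $\mu(\sigma)\le\Lambda^{K-t}w(\sigma)$. The acceptance rule is therefore valid. With $p=\mu(S)$, a trial is accepted with probability $p/A$.

**Error law.** Fix $\lambda>0$. Let $f(\ell)$ be the Laplace transform at $\lambda$ of the clock increment up to the next acceptance, starting from table $\ell$. If $\ell'$ is the table after one trial, then
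$$
f(\ell)=\frac A{A+\lambda}\Big(\frac pA+\mathbb E[f(\ell');\text{ reject}]\Big).
$$
The constant $p/(p+\lambda)$ solves this equation. Since $A$ never exceeds its initial value, the right side is a contraction in the supremum norm, and the bounded solution is unique. Given the past, each increment between acceptances is thus exponential with rate $p$. So $\Gamma$ is a sum of $k$ independent such variables.

**Cost.** The choice of $t$ gives $\Lambda^{K-t}\le\Psi$ and, if $t\ge1$, $(K)_{t-1}\le\Psi$. Step 1 therefore uses $O(\Psi)$ queries.

Call a trial *light* if $\mu(\sigma)<w(\sigma)/2$. After the update, $w(\sigma)\le\mu(\sigma)$. A light trial thus lowers $\sum\log_2\ell(U,a)$, summed over positive entries, by more than one. There are at most $K2^{K-1}$ entries, and each falls by a total factor of at most $\Lambda$. Hence there are at most $K2^{K-1}\log_2\Lambda$ light trials.

Every other trial is accepted with conditional probability at least $1/(2\Lambda^{K-t})$, so the expected number of such trials is at most $2k\Psi$. Each trial uses at most $K$ queries. ∎

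### A.2 Proofs of Proposition 3 and Theorem 4

Distinguishing $n$ unmarked locations from $n$ locations with one uniformly placed mark, with success probability $2/3$, requires at least $n/3$ inspections. Indeed, the two executions agree until the mark is inspected. We embed this problem twice, with $S=[K]$ and one extra item $*$. Once $*$ is picked, the policy is uniform. Before that, it picks uniformly among the remaining items of $S$ whenever it does not pick $*$.

**Hidden set.** The policy may pick $*$ only from sets of size $\lfloor K/2\rfloor$. It stays in $S$ with probability $2^{-K}$ at an unmarked set and with probability $1$ at a marked set. This policy is set-sufficient. With no mark, $\mu(S)=2^{-K}$. With one mark, $\mu(S)\ge1/\binom K{\lfloor K/2\rfloor}\ge2\cdot2^{-K}$. An accurate output distinguishes the two cases, so $Q_{\rm all}=\Omega(2^K/\sqrt K)$.

**Hidden prefixes.** Take any $t$ for which $n=\lfloor\frac14\min\{(K)_t,\Lambda^{K-t}\}\rfloor\ge1$. Split the length-$t$ prefixes in $S$ into $n$ classes, each containing at least a $1/(2n)$ fraction of them. The first $t$ steps stay in $S$. Each later step stays with probability $\Lambda/(\Lambda+1)$ if the length-$t$ prefix lies in a marked class, and with probability $1/(\Lambda+1)$ otherwise.

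This policy is $\Lambda$-sufficient, and a query inspects at most one class. Marking a class multiplies $\mu(S)$ by at least $\Lambda^{K-t}/(2n)\ge2$. Hence $Q_{\rm all}\ge n/3$. The two bounds together prove Proposition 3.

**Upper bound in Theorem 4.** If $\Lambda<K!$, run Algorithm 1 with a large constant $k$ and stop it at ten times the bound on its expected cost. If $\Lambda\ge K!$, taking $t=K-1$ shows that $\Psi\ge K!$, and enumeration suffices. The two special cases follow from $\ln(K)_t=t\ln K-O(K)$. For fixed $\Lambda$ the two terms in the minimum cross at $t=O(K/\log K)$, and for $\Lambda=K^a$ they cross at $t\sim aK/(1+a)$. ∎

### A.3 Proof of Proposition 5

Put $\eta=\exp(-K^{1/3}/(2\ln^2\Lambda))$.

**Lemma 8 (Typical likelihood ratios).** We have $0<c<d$. For every $\Lambda$-sufficient $\mu$:

1. There is a set-sufficient policy $\mu_*$ such that, for every ordering $h$ of every set $U$, a length-$n$ continuation $y\sim\mu(\cdot\mid h)$ satisfies $\mu(y\mid h)\le e^{cn+\Delta}\mu_*(y\mid U)$ with probability at least $1-\eta$.
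2. Let $y$ be a random length-$n$ continuation of $U$ with law $P$. Suppose each of its conditional next-item laws is a mixture of $\mu(\cdot\mid h)$ over orderings $h$ of the current set. Then $P(y)\le e^{dn+\Delta}\mu_{\rm can}(y\mid U)$ with probability at least $1-\eta$.

*Proof.* If the ratio $p/q$ of two distributions lies in an interval, convexity bounds $\mathrm{KL}(p\|q)$ by the value at $1$ of the chord of $x\ln x$ over that interval. For $[1/\Lambda,\Lambda]$ this value is $d$. For $[\alpha,\Lambda\alpha]$ it is $\ln\alpha+(1-\alpha)z$, whose maximum is $c$, attained at $\alpha=1/z$. Since $1<z<\Lambda$, strict convexity gives $0<c<d$.

For part 1, let $\mu_*(a\mid U)=\alpha_U^{-1}\min_h\mu(a\mid h)$, where $h$ ranges over the orderings of $U$ and $\alpha_U$ is the normalizing constant. Then $\mu(\cdot\mid h)/\mu_*(\cdot\mid U)\in[\alpha_U,\Lambda\alpha_U]$. In part 2, each one-step ratio lies in $[1/\Lambda,\Lambda]$.

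The log-ratio increments therefore have conditional means at most $c$ and $d$, respectively, and conditional ranges of length at most $2\ln\Lambda$. The Azuma–Hoeffding inequality gives both claims. ∎

**Lemma 9 (Thinning error).** Let $B'=\mathrm{Thin}(B,\varphi,n)$. Then $\mathbb EB'\le B$. If $f\ge0$ vanishes wherever $\varphi$ does, then for every $\kappa\ge0$,
$$
\mathbb E|B'(f)-B(f)|\le2B\big(f\mathbf 1\{f>\kappa\varphi\}\big)+\sqrt{\kappa B(\varphi)B(f)/n}.
$$

*Proof.* On $\{\varphi>0\}$ we have $\mathbb EB'=B$. The triangle inequality bounds the contribution of $\{f>\kappa\varphi\}$ by the first term. For the remaining part $f_0$ of $f$, the variance of $B'(f_0)$ is at most $B(\varphi)B(f_0^2/\varphi)/n\le\kappa B(\varphi)B(f)/n$. ∎

For the analysis, imagine the pools built on all subsets of $[M]$. Then $\nu$ is a single random Markov chain that does not depend on $S$. Let $\nu_t$ and $\rho_t$ be the laws of $X_t$ under $\nu$ and $\mu$.

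**Pool error.** Fix the horizon $t$. For $s\le s_t$, let $\rho^{(s)}$ be the law of $X_t$ when the first $s$ picks come from the pools and the rest from $\mu$. Then $\rho^{(0)}=\rho_t$ and $\rho^{(s_t)}=\widehat\rho_t$. The window is determined by the set $U$ of the first $s$ picks and the list $y$ of the next $t-s$ picks. Hence
$$
\|\rho^{(s)}-\rho^{(s-1)}\|_1\le\sum_{|U|=s}\sum_y\big|(P_U-P_U^-)(\mu(y\mid\cdot))\big|.
$$
Condition on the earlier pools, and apply Lemma 9 with $\varphi=1$ and $\kappa=e^{c(t-s)+\Delta}\mu_*(y\mid U)$. By Lemma 8(1), the first terms sum to at most $2\eta$. By Cauchy–Schwarz in $y$, the second terms sum to at most $e^{-\Delta/2}\sum_UP_U^-(1)=e^{-\Delta/2}$. Therefore
$$
\mathbb E\|\widehat\rho_t-\rho_t\|_1\le K(2\eta+e^{-\Delta/2}). \tag{4}
$$

**Chain error.** The law $\widehat\rho_{t+1}$ results from applying the transition of $\nu$ to its own $X_t$-marginal. That marginal is within $\|\widehat\rho_{t+1}-\rho_{t+1}\|_1$ of $\rho_t$. Since transitions contract the $\ell_1$ distance,
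$$
\|\nu_{t+1}-\rho_{t+1}\|_1\le\|\nu_t-\rho_t\|_1+2\|\widehat\rho_{t+1}-\rho_{t+1}\|_1.
$$
The window $X_K$ determines the slate, so (4) gives
$$
\sum_S\mathbb E|\nu(S)-\mu(S)|=O\big(K^2(\eta+e^{-\Delta/2})\big). \tag{5}
$$

**Error of Step 3.** Condition on the pools, and put $f_{t,S}(x)=\nu(S\mid X_t=x)$. Since $B_{t+1}(f_{t+1,S})=B_t'(f_{t,S})$,
$$
\widehat F(S)-\nu(S)=\sum_{t=t_0}^{K-1}(B_t'-B_t)(f_{t,S}).
$$
Because $s_{t+1}\le t$, the last item under $\widehat\rho_{t+1}$ is drawn from $\mu$. Every next-item law of $\nu$ is therefore a mixture of the kind in Lemma 8(2). This remains true when we condition only on a starting window and the items picked since. In particular, $f_{t,S}$ vanishes wherever $\varphi_S$ does.

Fix $x$, put $\kappa=2e^{d(K-t)+\Delta}$, and call $S$ *bad* if $f_{t,S}(x)>\kappa\varphi_S(x)$. The continuations to a bad $S$ that satisfy the inequality in Lemma 8(2) have total mass at most $\kappa\varphi_S(x)/2<f_{t,S}(x)/2$. So the bad slates have total probability at most $2\eta$ given $x$.

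By induction, $\mathbb EB_t\le\nu_t$ in the run on any $S$. Lemma 9 and Cauchy–Schwarz now give
$$
\sum_S\mathbb E|(B_t'-B_t)(f_{t,S})|\le4\eta+\sqrt2\,e^{-\Delta/2}\Big(\sum_S\nu_t(\varphi_S)\Big)^{1/2}\Big(\sum_S\nu(S)\Big)^{1/2}.
$$
Both sums on the right equal one. Summing over $t$ and adding (5) proves the error bound.

**Cost.** Step 1 uses fewer than $2^K$ queries. For $1\le s\le s_t$, the minimality of $s_t$ (or of $t_0$) gives
$$
c(t-s)+d(K-t)>bK-d. \tag{6}
$$
Using $(1-\theta)d=c$ and (1),
$$
\theta\big[KH(s/K)+c(t-s)\big]+(1-\theta)\big[c(t-s)+d(K-t)\big]=\theta KH(s/K)+c(K-s)\le bK.
$$
By (6), the first bracket is at most $bK+c/\theta$. Since $\binom Ks\le e^{KH(s/K)}$, Step 2 uses $e^{bK+O(\Delta)}$ queries.

Inequality (3) at $t+1$ and inequality (6) at $t$ imply $s_t-s_{t+1}\le2d/c$. To compute the transition out of one window, enumerate the at most $K^{2d/c}$ backward extensions of its ordered part. For each extension, evaluate $\mu$ along the extended list from every ordering in the corresponding pool. Step $t$ thus costs at most
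$$
\exp\big(d(K-t)+c(t+1-s_{t+1})+O(\Delta)\big)\le e^{bK+O(\Delta)},
$$
by (3). ∎

### A.4 Proof of Proposition 6

We exhibit random policies on which any algorithm with too few queries is accurate with probability at most $0.38+o(1)$. Both constructions end with the following observation.

**Poisson obstruction.** Suppose a known multiple $Z$ of $\mu(S)$ satisfies, with probability $1-o(1)$,
$$
1+Y\le Z\le1.01(1+Y)+o(1). \tag{7}
$$
Suppose also that, given information that determines the output, $Y$ is asymptotically Poisson with mean in $[0.99,1]$. Each of the events $\{Y=0\}$, $\{Y=1\}$ and $\{Y\ge2\}$ then has conditional probability below $0.38$. Under (7), one output can be accurate on at most one of them.

**The set-sufficient bound.** Take $K-1$ common items and $N=\binom{K-1}{\lfloor(K-1)/2\rfloor}$ label items. The policy picks common items uniformly until it holds a set $U$ of size $\lfloor(K-1)/2\rfloor$. It then picks the label $f(U)$, where $f$ is a uniformly random function, followed by the remaining common items in increasing order.

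Here $N\mu(S)$ is the number of preimages of the logged label. Given the log, the other values of $f$ are independent and uniform. With $o(N)$ queries, an algorithm finds a second preimage with probability $o(1)$, and the number of further preimages among unqueried sets is asymptotically Poisson with mean one. Hence $Q_{\rm log}(K,1)=\Omega(N)$.

**Parameters for the second bound.** Fix $0<c_0<c$ and $0<\zeta<\min\{H(u),H(v),d(1-v)\}$. Put $\gamma=\min\{0.01,(\Lambda-1)/(\Lambda+1)\}$. A *tilt* is a positive function $\tau$ on $[m]$ with average one, and its *rate* is the average of $\tau\ln\tau$. For a suitable constant $m$ there are:

- a *private* tilt with values in some $\{\alpha,\Lambda\alpha\}$ and rate greater than $c_0$;
- a *shared* tilt with values in $[1/\Lambda,\Lambda]$ and rate greater than $\zeta/(1-v)$;
- a *final* tilt with values $1\pm\gamma$ and rate at least $\gamma^2/2$.

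The first two exist because the chord bounds in Lemma 8 are attained by two-point laws, which we approximate with rational proportions.

Let $C=\lceil4/\gamma^2\rceil$, and fix $G\ge3$ with $c_0G(v-u)>\zeta$. As $K\to\infty$, put $g=\lfloor K/(G+C+1)\rfloor$ and $D=\lfloor e^{\zeta g}\rfloor$. Let $r$ be the largest integer with $r!\,D\le e^{c_0G(v-u)g}$, so that $r=o(g)$. Define
$$
J=G-2,\qquad T_j=r!\,D^{j+1}\quad(0\le j\le J+1),\qquad N=T_{J+1}=r!\,D^G.
$$
Then
$$
\frac{\ln N}K\longrightarrow\frac{c_0G(v-u)+(G-1)\zeta}{G+C+1}.
$$
It suffices to show that $q=o(N)$ queries are too few. The proposition then follows by letting $G\to\infty$ and letting $c_0$ and $\zeta$ approach their upper limits.

**Routes.** The catalog is $[K]\times[m]$. We call the first coordinate of an item its *block* and the second its *value*. Every generated slate has one item from each block. Set aside $r$ key blocks and $G$ groups of $g$ blocks. At least $Cg$ blocks remain.

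In the subset lattice of each group, fix $D$ disjoint saturated chains from size $\lfloor ug\rfloor$ to size $\lfloor vg\rfloor$. These exist because the lattice has a partition into symmetric chains (de Bruijn et al., 1951). The number of those chains that meet both levels is the smaller of the two binomial coefficients, which exceeds $D$ for large $g$.

A *route* $\omega$ consists of an ordering of the key blocks and a chain $i_j$ in each group $j$. There are $N$ routes. A route visits the blocks as follows.

- *Opening:* the key blocks in the chosen order, then, group by group, the bottom set of chain $i_j$ in increasing order.
- *Stage 0:* group by group, the blocks that lead up chain $i_j$ to its top.
- *Stage $j$, for $1\le j\le J$:* the remaining blocks of group $j$, in increasing order.
- *Stage $J+1$:* all remaining blocks, in increasing order.

Let $\mu_0$ follow a uniform route with independent uniform values. In the opening, its next-block law depends only on the picked set. Afterwards the picked set determines the next block, because the chains are disjoint. So $\mu_0$ is set-sufficient. We take it to be uniform on unreachable sets.

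**The hard policy.** A *mark* is an independent, uniformly permuted copy of a tilt. In stage 0, every ordered prefix of items that follows a route has its own private mark. In stage $J+1$, every such prefix has its own final mark. In stages $1,\dots,J$, there is one shared mark for each picked *set* of items.

The *score* of a prefix is the product of the tilt values applied to it so far, starting from one. A prefix that follows a route and whose next step is in stage $j$ is *active* if two conditions hold: it ended each earlier stage $i$ with score at least $T_i$, and its current score is below $T_j$. At an active prefix, $\mu$ takes the next block of the route and picks value $x$ with probability $\tau(x)/m$, where $\tau$ is the mark. The score is then multiplied by $\tau(x)$. At all other prefixes, $\mu=\mu_0$.

This policy is $\Lambda$-sufficient. At a set in stage 0, all value probabilities lie in $[\alpha/m,\Lambda\alpha/m]$. In stage $J+1$, they lie in $[(1-\gamma)/m,(1+\gamma)/m]$. At a set in any other stage, only the uniform law and one shared tilt occur.

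Fix a slate $S$ with one item per block. Each route now specifies an ordering of $S$. Let $L_j(\omega)$ be its score after stage $j$, and put $L=L_{J+1}$. Then
$$
Z:=m^K\mu(S)=\frac1N\sum_\omega L(\omega).
$$
Once $D\ge\Lambda$, we have $L_j<\Lambda T_j$. Call $\omega$ a *winner* if $L(\omega)\ge N$. Every winner has $L(\omega)\le1.01N$.

**The logged route.** Write $\mathbb E$ for expectation over independent marks with $S$ fixed. Along any route, the score is a martingale with mean one. By Bayes' rule, the logged pair $(\omega^*,S)$ is uniform, and given this pair the marks have density $L(\omega^*)$ with respect to their original law.

Under this density, the successive log-tilts applied to $\omega^*$ within a stage are independent draws from a bounded law whose mean is the rate. In every stage, length times rate exceeds $\ln(T_j/T_{j-1})$ by $\Omega(g)$, where $T_{-1}=1$. By Hoeffding's inequality, $\omega^*$ wins with probability $1-o(1)$. Equivalently, uniformly in $\omega$,
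$$
\mathbb E[L(\omega);\ \omega\text{ is not a winner}]=o(1). \tag{8}
$$

**Correlations.** For $1\le j\le J$, a *$j$-cluster* consists of all routes with given $(i_{j+1},\dots,i_G)$. It has $r!\,D^j=T_{j-1}$ members. A picked set in stage $j$ determines these indices, so two routes can share a stage-$j$ mark only if they lie in the same $j$-cluster. In particular, distinct $J$-clusters use independent marks.

Let $\omega'\ne\omega$ lie in the same $J$-cluster, and let $k\ge1$ be least such that they share a $k$-cluster. Then $L_{k-1}(\omega')$ is independent of $L_J(\omega)$. Moreover,
$$
L_J(\omega')\le L_{k-1}(\omega')\,\Lambda T_J/T_{k-1},
$$
because either $L_{k-1}(\omega')\ge T_{k-1}$ or the score never changes again. Thus $\mathbb E[L_J(\omega)L_J(\omega')]\le\Lambda T_J/T_{k-1}$. There are at most $T_{k-1}$ such $\omega'$ for each $k$, and $\mathbb E[L_J(\omega)^2]\le\Lambda T_J$. Summing over the $J$-cluster of $\omega$ gives
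$$
\sum_{\omega'}\mathbb E[L_J(\omega)L_J(\omega')]\le(J+1)\Lambda N/D=o(N). \tag{9}
$$

Let $\mathcal R$ be the set of routes outside the $J$-cluster of $\omega^*$. It has $(1-D^{-2})N$ members, and conditioning on the log does not change the law of their marks. By (9) and Chebyshev's inequality,
$$
\frac1N\sum_{\omega\in\mathcal R}L_J(\omega)\to1\quad\text{in probability}. \tag{10}
$$
Final marks are not shared, so $\mathbb E[L(\omega)L(\omega')]=\mathbb E[L_J(\omega)L_J(\omega')]$ for $\omega'\neq\omega$. By (9), given the log, the other routes in the $J$-cluster of $\omega^*$ contribute $o(1)$ to $Z$ in expectation.

**What queries reveal.** Give the algorithm, for free, every mark except those on the orderings of $S$ by routes in $\mathcal R$. Condition on these free marks and on the algorithm's coins. A *probe* of $\omega\in\mathcal R$ reads, in order, the marks at the active prefixes of $\omega$.

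The answer to a query $h$ depends only on marks at active prefixes of $h$, and those prefixes that are contained in $S$ lie on a single route. Each query can therefore be simulated with at most one probe. Put
$$
\phi_j=\mathbb E\sum_{\omega\text{ probed}}L_j(\omega),\qquad0\le j\le J+1.
$$

Let $E_\omega$ be the event that the algorithm reads some mark lying on $\omega$ in stages $0,\dots,j$. This event is determined by the other marks, since we can run the algorithm until it is about to read such a mark. So $E_\omega$ is independent of $L_j(\omega)$. Probing $\omega$ implies $E_\omega$, and hence $\phi_j\le\sum_\omega\mathbb P(E_\omega)$.

The event $E_\omega$ can occur in only two ways. Either $\omega$ is probed, or, for some $1\le i\le\min\{j,J\}$, a probed route in its $i$-cluster has $L_{i-1}\ge T_{i-1}$. That cluster has exactly $T_{i-1}$ members, so its size is at most the value of $L_{i-1}$ on the probed route. It follows that
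$$
\phi_j\le q+\sum_{i<j}\phi_i,\qquad\text{and so}\qquad\phi_j\le2^jq=o(N). \tag{11}
$$

**Conclusion.** Let $Y$ be the number of unprobed winners in $\mathcal R$. By (8) and (11), the non-winners and the probed routes in $\mathcal R$ contribute $o(1)$ to $Z$ in probability. Together with the estimates for the cluster of $\omega^*$, this gives (7).

Now condition also on all marks of stages $0,\dots,J$ and on the final marks of the probed routes. This determines the output. The final marks of the unprobed routes remain independent with their original law. Thus $Y$ is a sum of independent Bernoulli variables with parameters $p_\omega\le L_J(\omega)/N\le\Lambda/D$.

By (8), (10) and (11), the conditional expected contribution of the unprobed winners to $Z$ tends to one in probability. This contribution lies between $\sum p_\omega$ and $1.01\sum p_\omega$. By Le Cam's (1960) inequality, the law of $Y$ is within total variation $\sum p_\omega^2$ of the Poisson law with mean $\sum p_\omega$, and $\sum p_\omega^2\to0$ in probability. The Poisson obstruction applies. ∎

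### A.5 Proof of Theorem 7

The objective in (1) can be written as $H(u)+c\,(1-u-H(u)/d)$. Since $H(u^*)<\ln2$,
$$
b\ge\ln2\quad\Longrightarrow\quad1-u^*-H(u^*)/d>0. \tag{12}
$$
Both $c$ and $d$ increase strictly with $\Lambda$. By (12), $b$ increases strictly once it reaches $\ln2$. The closed form is continuous, with $b(5.7)\approx0.6918<\ln2<0.6956\approx b(5.8)$. This proves the claim about $\Lambda^*$.

Proposition 5 and Markov's inequality give $Q_{\rm log}\le2^K+e^{bK+o(K)}$. With the first bound of Proposition 6, this proves part 1, and part 3 when $b\le\ln2$.

Now suppose $b>\ln2$ and $H(u^*)\ge du^*$. Take $u=u^*$ and $v=1-H(u^*)/d$. Then $u<v$ by (12), and $v\le1-u$ by assumption. Hence $H(v)\ge H(u)=d(1-v)$, and Proposition 6 gives the exponent $c(v-u)+H(u)=b$. This proves the formula in part 3.

Concavity gives $H(u^*)\ge2u^*\ln2$, so the condition holds when $d\le2\ln2$. This includes $\Lambda\le6.5$. Also
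$$
\frac{H(u^*)}{u^*}=\frac c\theta-\frac{\ln(1-u^*)}{u^*}\ge\frac c\theta+1,
$$
which exceeds $d$ whenever $2c\ge d$. That holds for all large $\Lambda$, since $c/d\to1$.

Finally, part 2 follows from part 3 at $\min\{\Lambda,6.5\}$ and monotonicity in $\Lambda$. ∎

## Appendix B: Limitations and scope

**The sensitivity bound.** Both algorithms need a valid upper bound on $\Lambda$. The total-variation diagnostic of Xie et al. does not supply one, and we make no claim about $\Lambda$ for their models. For arbitrary slates, a total-variation bound cannot replace it. Let the first $K-1$ picks be uniform in $S$, and let the last pick complete $S$ with probability $\varepsilon$ after at most one hidden ordering, and never otherwise. The violation is at most $\varepsilon$, yet the search bound of Appendix A.2 forces $\Omega(K!)$ queries.

**Cost model.** We count policy queries and not arithmetic operations. Algorithm 2 is not claimed to be unbiased, and its guarantee is asymptotic in $K$. The catalog size is unrestricted. The lower bounds use $M=K+1$ for arbitrary slates, $M=O(K)$ for logged slates above the threshold, and an exponentially large catalog for the set-sufficient logged bound.
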